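# The Price of Viewing Two Error Functions as 'Probabilistic'

Claude

*Autonomous unpublished manuscript*

**Abstract**

An error function can often be recast as a class of probability distributions in which maximum likelihood finds the best prediction, even when the class is wrong. The normal distributions do this for the squared error, and the Laplace distributions for the absolute error. We ask whether one class can do it for two error functions. For a wide range of pairs on a bounded interval we determine all such classes, without assuming any parameterization. To get two predictions right, a class must get the expected errors of *all* predictions right, up to scale and shift. This determines the least number of parameters, which is often infinite. For the mean and the median, or for two quantiles, the class must contain every admissible distribution. We also find the sharp price of approximation. To come within η of the optimal error, order η^(−1/2) distributions suffice for the mean alone or the median alone. For both together the required number is exp(Θ(η^(−1/2))). Incomplete codes escape both results.

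## 1 INTRODUCTION

Grünwald's *entropification* [8] turns a prediction $a$ and an error function ER into the density proportional to $\exp(-\beta\,\mathrm{ER}(y;a))$, with $\beta$ learned from the data. If the normalizing constant does not depend on $a$, then under regularity conditions maximum likelihood in the resulting class has two properties. It is *optimal*, meaning that it finds the prediction of least expected error. It is also *reliable*, meaning that the inferred distribution reports that error correctly. Neither property requires the class to be close to the truth.

Section 8.2 of [8] remarks that one can entropify with respect to several error functions and remain reliable for each. It does not say whether optimality survives. We study this question for arbitrary classes of densities, however constructed and with any number of extra parameters. The simplest instance is this: is there a model class whose best-fitting member always has both the true mean and the true median?

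Theorem 1 characterizes the classes that are optimal for two error functions, and Theorem 2 counts their parameters. For the mean and the median, only a class that is never misspecified will do. Theorem 3 shows that the obstruction remains when we ask only for approximate optimality, and only for true densities within a factor 2 of uniform. It gives matching upper and lower bounds on the number of bits needed to name a model.

Sections 2–4 set up the problem and relate it to earlier work. The theorems are in Section 5, and Sections 6 and 7 discuss their scope and meaning. The proofs are collected in the appendix.

## 2 PRELIMINARIES

Outcomes and predictions lie in $[0,1]$, and there are no covariates. All densities are positive almost everywhere, and functions that agree almost everywhere are identified. Integrals without limits are over $[0,1]$. We write $E_p$ for expectation under $p$, and $D(p\|f)=E_p\ln(p/f)$.

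A *model class* $\mathcal M$ is a set of densities. A *fit* of $p$ is a member of $\mathcal M$ that minimizes $D(p\|f)$. Fits are the large-sample targets of maximum likelihood.

Our error functions are bounded, and are described by their *slopes* $\psi_x$:
$$\mathrm{ER}(y;a)-\mathrm{ER}(y;b)=\int_a^b\psi_x(y)\,dx .$$
Under condition **C1** below, $x\mapsto E_p\psi_x$ is continuous and strictly decreasing, with a zero $T(p)\in(0,1)$. This zero is the unique prediction of least expected error under $p$.

**Example 1 [Power Errors]** For $0<\tau<1$ and an integer $d\ge1$, let
$$\mathrm{ER}_{\tau,d}(y;a)=d^{-1}\,\big|\tau-\mathbf 1\{y\le a\}\big|\,|y-a|^d .$$
Then $\psi_x(y)$ equals $\tau(y-x)^{d-1}$ for $y>x$, and $-(1-\tau)(x-y)^{d-1}$ for $y<x$. The case $d=1$ is the *quantile error*, for which $T(p)$ is the $\tau$-quantile. For $d=2$, $T(p)$ is the $\tau$-expectile. Up to constant factors, $\mathrm{ER}_{1/2,1}$ is the absolute error and $\mathrm{ER}_{1/2,2}$ is the squared error. We call a power error *polynomial* if $d$ is even and $\tau=1/2$.

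## 3 THE PROBLEM

Let $\mathcal P$ be the set of densities that may generate the data.

**Definition 1** *A class $\mathcal M$ is* optimal for $\mathrm{ER}_1$ and $\mathrm{ER}_2$ *if every $p\in\mathcal P$ has a fit $f$ with $T_1(f)=T_1(p)$ and $T_2(f)=T_2(p)$. Optimality for one error function is defined in the same way.*

One could instead attach predictions to the members of $\mathcal M$ as labels. If $\mathcal M\subseteq\mathcal P$ this gains nothing, because each $f$ is its own fit and must therefore carry the labels $T_j(f)$.

**One Error Function** Here one parameter is enough.

**Fact 1** *Let* ER *be a power error, or smooth in the sense of Section 4. Let $\mathcal P$ consist of the densities with bounded logarithm. Then some one-parameter class is optimal for* ER.

The class solves $\partial_t\ln f_t=\psi_{T(f_t)}$. This construction is known: up to a change of parameter, it is the universal least favorable submodel of van der Laan and Gruber [12].

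**Two Error Functions** The obvious candidate is
$$f(y)\propto\exp\{-\beta_1\mathrm{ER}_1(y;a_1)-\beta_2\mathrm{ER}_2(y;a_2)\}.$$
Stationarity of the likelihood in $\beta_1$ and $\beta_2$ gives reliability. But the normalizing constant generally depends on $a_1-a_2$, even on the real line, and this biases the predictions. The problem is whether extra parameters, or some other construction, can remove the bias.

**Earlier Work** The question for one target goes back to Gauss's characterization of the normal law; see [2]. Gouriéroux, Monfort and Trognon [7] characterized the misspecified likelihoods that are consistent for a mean, and for a mean and a variance. Komunjer [9] did so for one quantile. For several quantiles, a product of asymmetric Laplace densities has been used as a pseudo-likelihood [10].

Without normalization, pairs are easy: the sum of two error functions identifies both predictions. In the sense of Frongillo and Kash [6], a pair therefore costs at most two parameters. Fissler and Ziegel [5] showed, under regularity conditions, that sums are the only consistent scores for vectors of quantiles and expectiles. Dimitriadis, Fissler and Ziegel [4] transferred such characterizations to M-estimation. These characterizations concern criteria indexed by the target values, so they do not rule out a likelihood with additional parameters. We know of no earlier lower bound on the size of such a likelihood for the pairs treated here.

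## 4 REGULARITY CONDITIONS

**C1** The slope $\psi_x(y)$ is bounded, nondecreasing in $y$ and nonincreasing in $x$. It is positive for $y>x$, negative for $y<x$, and continuous in $x$ at every $x\ne y$.

**C2** $\mathcal M\subseteq\mathcal P$. If $p\in\mathcal P$ and $v$ is bounded and measurable, then $pe^v/\int pe^v\in\mathcal P$.

**C3** Every $p\in\mathcal P$ has a fit $f$, and $D(p\|f)<\infty$.

We call ER *smooth* if $\psi_x(y)$ is $C^\infty$ on $[0,1]^2$ and there is no $x$ for which $\partial_x\psi_x$ vanishes identically in $y$. We write $\psi^j$ for the slope of $\mathrm{ER}_j$.

**C4** One of the following holds.

- **(A)** Both error functions are smooth, and there is no $x\in(0,1)$ for which $\psi^1_x$ and $\psi^2_x$ are proportional.
- **(B)** $\mathrm{ER}_1$ is the squared error. Nothing beyond **C1** is required of $\mathrm{ER}_2$.
- **(C)** Both are quantile errors, with different levels.

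None of these conditions asks $\mathcal M$ to be smooth, convex or finite-dimensional.

## 5 THEOREMS ON JOINT OPTIMALITY

Let $V$ be the linear span of all slopes $\psi^j_x$, for $j=1,2$ and $0<x<1$.

**Theorem 1** *Assume* **C1**–**C4**. *The following are equivalent.*

1. *$\mathcal M$ is optimal for $\mathrm{ER}_1$ and $\mathrm{ER}_2$.*
2. *For every $p\in\mathcal P$ and every fit $f$ of $p$, there is a $\lambda>0$ such that $E_pv=\lambda E_fv$ for all $v\in V$.*
3. *Whenever $f\in\mathcal M$, $v\in V$ and $\int fe^v=1$, we have $fe^v\in\mathcal M$.*

Item 1 asks the fit to locate the minima of two curves of expected error. Item 2 says that it then reproduces both curves entirely, up to additive constants and a common factor $\lambda$. If $V$ contains the constant functions, then $\lambda=1$, and item 3 says that $\mathcal M$ is a union of full exponential families with sufficient statistics $V$. By Fact 1, no such conclusion holds for a single error function.

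**Theorem 2 (Number of Parameters)** *Assume* **C1** *and* **C4**, *and consider nonempty classes satisfying* **C2** *and* **C3**.

1. *Every class that is optimal for both error functions has Hausdorff dimension at least $\dim V-1$ in $L^1$. If $\dim V<\infty$, the bound is attained, with $\mathcal P$ the densities with bounded logarithm.*
2. *Suppose $\psi^j_x(y)=\psi^j(y-x)$ with $\psi^j\in C^\infty[-1,1]$. Then $\dim V<\infty$ if and only if both $\psi^j$ are exponential polynomials, that is, finite sums of terms $c\,t^ke^{zt}$ with $c,z$ complex.*
3. *Suppose the pair consists of the squared error and a non-polynomial power error, or of two different quantile errors. Then the only optimal class is $\mathcal M=\mathcal P$.*

**Example 2 [Squared Error and a Partner]** If the partner is $(y-a)^4$, then $V$ consists of the polynomials of degree at most three. Exactly three parameters are needed for the two predictions. If the partner is $\ln\cosh(y-a)$, no finite number is enough, since $\tanh$ is not an exponential polynomial. If it is $|y-a|$, the class must contain every possible truth.

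**Approximate Optimality** Let $\mathcal B_K$ be the set of densities with values in $[1/K,K]$. Call a finite class *$\eta$-optimal for* ER if, for every $p\in\mathcal B_2$ and every fit $f$ of $p$,
$$E_p\,\mathrm{ER}(Y;T(f))\le\min_aE_p\,\mathrm{ER}(Y;a)+\eta .$$
In a finite class the maximum likelihood estimator is almost surely a fit for all large samples. The definition is therefore a guarantee on its eventual predictions. Condition **C2** plays no part in the next theorem.

**Theorem 3 (Number of Models)** *Fix a power error $\mathrm{ER}_{\tau,d}$. There is a $K_0$ such that, for every $K\ge K_0$, the following hold as $\eta\to0$. The constants depend only on $\tau$, $d$ and $K$.*

1. *The smallest subset of $\mathcal B_K$ that is $\eta$-optimal for $\mathrm{ER}_{\tau,d}$ has $\Theta(\eta^{-1/2})$ members.*
2. *Let $N(\eta)$ be the size of the smallest subset of $\mathcal B_K$ that is $\eta$-optimal for both $\mathrm{ER}_{\tau,d}$ and the squared error. Then*
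$$\ln N(\eta)=\begin{cases}\Theta(\ln(1/\eta))&\text{if }\mathrm{ER}_{\tau,d}\text{ is polynomial},\\ \Theta(\eta^{-1/(2d)})&\text{otherwise.}\end{cases}$$

**Example 3 [Mean and Median]** Naming a model that serves either target takes $\frac12\log_2(1/\eta)+O(1)$ bits. Naming one that serves both takes $\Theta(\eta^{-1/2})$ bits. The class that attains this bound consists of histograms, and its fits approximate the entire distribution function to within $O(\sqrt\eta)$. So, up to a constant factor, the mean and the median cost as many bits as all quantiles together. For the mean and another expectile the cost is $\Theta(\eta^{-1/4})$ bits.

## 6 HOW FAR DO THE RESULTS REACH?

### 6.1 EXTENSIONS

The result for two quantiles also holds for positive densities on the real line. An increasing diffeomorphism onto $(0,1)$ preserves divergences, equality of quantiles and **C2**.

The lower bound in Theorem 3 uses only true densities in $\mathcal B_{1+\delta}$, for any fixed $\delta>0$, with constants that then depend on $\delta$. It also covers predictions read from labels, provided these are $\eta$-optimal when the truth is a member of the class. Such labels lie within $O(\sqrt\eta)$ of $T_j(f)$.

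### 6.2 MISSING RESULTS

We have not treated non-smooth pairs outside **C4**, or the squared error on an unbounded sample space. In Theorem 3, one member of the pair is the squared error and the model densities are uniformly bounded. We do not know the sharp rate for two quantiles.

## 7 CODES AND PROBABILITIES

Take nonnegative error functions and any $\beta>0$. The code lengths
$$L(y\,|\,a_1,a_2)=\beta\,\mathrm{ER}_1(y;a_1)+\beta\,\mathrm{ER}_2(y;a_2)$$
satisfy the Kraft Inequality $\int e^{-L}\le1$, and minimizing their expectation gives both optimal predictions. For the pairs in Theorem 3, a grid of $O(1/\eta)$ such codes comes within $\eta$ of the optimum. As $\beta\to0$, the unused code space becomes arbitrarily small.

For compression, an incomplete code can always be improved by normalizing it. For inference, insisting on normalized codes can raise the number of parameters from two to infinity, and the number of models from polynomial to exponential.

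## APPENDIX: PROOFS OF THEOREMS 1–3

We repeatedly use the identity
$$\mathrm{Cov}_f(g,h)=\tfrac12\iint(g(y)-g(y'))(h(y)-h(y'))f(y)f(y')\,dy\,dy'. \tag{1}$$
It shows that two bounded, nondecreasing, nonconstant functions have positive covariance.

A *path* is a family of densities $p_t$, indexed by an interval containing $0$, with
$$\ln p_t=\ln p_0+\int_0^tv_s\,ds .$$
The *velocity* $v$ is required to be jointly measurable and bounded on compact time intervals. We also require, for each $t$, that $v_s\to v_t$ almost everywhere as $s\to t$. Differentiating $\int p_t=1$ gives $E_{p_t}v_t=0$.

**Claim 1** *Let $f$ be a fit of $p$. If a path in $\mathcal M$ passes through $f$ at the interior time $0$, then $E_pv_0=0$.*

Indeed, $D(p\|p_t)=D(p\|f)-\int_0^tE_pv_s\,ds$ has a minimum at $t=0$.

The next lemma is a converse. It adapts the distance-function argument for flow-invariant sets [3] to the divergence $D$.

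**Lemma 4 (Invariance)** *Assume* **C2** *and* **C3**. *Let $p_t$ be a path with $p_0\in\mathcal M$. If each $p_t$ has a fit $f$ with $E_fv_t=0$, then the whole path lies in $\mathcal M$.*

**Proof** By reversing time if necessary, it suffices to work on an interval $[0,t_0]$, where $|v|\le A$. For $f\in\mathcal M$ put
$$k_t=p_t\ln(p_t/f)-p_t+f\ge0,\qquad G_f(t)=\int k_t=D(p_t\|f).$$
Since $\ln(p_t/p_0)$ is bounded, $G_f$ is finite for all $t$ or for none. When it is finite, dominated convergence gives
$$G_f'(t)=\int v_tp_t\ln(p_t/f)=\int v_tk_t-E_fv_t .$$
Thus every finite $\ln(1+G_f)$ is $A$-Lipschitz, and $G=\min_fG_f$ is continuous.

Now use the fit supplied by the hypothesis at time $t$. It shows that the upper right derivative of $G$ at $t$ is at most $AG(t)$. Hence $e^{-At}G(t)$ is nonincreasing. Since $G(0)=0$, we get $G\equiv0$, and so each $p_t$ equals its fit. □

### PROOF OF FACT 1

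We construct a path that starts at the uniform density and has velocity $\psi_{T(f_t)}$. Extend $T$ to unnormalized positive functions by scaling.

Suppose ER is smooth, or is a power error with $d\ge2$. Then $\xi\mapsto\psi_{T(e^\xi)}$ is a bounded, locally Lipschitz vector field on $C[0,1]$, because $x\mapsto\int e^\xi\psi_x$ has a strictly negative derivative. Its flow exists for all time and preserves $\int e^\xi$.

For quantile errors we work with distribution functions. Let $b$ be continuous and piecewise linear on $[0,1]$, positive on an interval $(0,z_0)$ and zero elsewhere. Let $h_t$ be the flow of $\dot z=b(z)$. Where $b>0$ we have $h_t'(z)=b(h_t(z))/b(z)$. Hence $\ln h_t'(z)=\int_0^tb'(h_s(z))\,ds$ for almost every $z\in[0,1]$.

So if $F$ is the distribution function of a density, then $F_t=h_t\circ F$ defines a path with velocity $b'(F_t(y))$. We call it the *$b$-flow*. For
$$b_\tau(z)=\min(z,\tau)-\tau z,$$
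this velocity is $-\psi_{T(f_t)}$ for the $\tau$-quantile error. Reversing time gives the required path.

Along any path with velocity $\psi_{T(f_t)}$, defined for all real $t$ and with any starting density,
$$t\mapsto T(f_t)\ \text{ is continuous, nondecreasing and onto }(0,1). \tag{2}$$
Continuity holds because $E_{f_t}\psi_x$ is jointly continuous and strictly decreasing in $x$. Monotonicity follows from (1), because $f_{t'}/f_t$ is nondecreasing in $y$ for $t'>t$. If $T(f_t)\le a<1$ for all $t>0$, then $f_t\ge f_0e^{t\psi_a}$. The integral of the right side tends to infinity, which is impossible. The other endpoint is symmetric.

Finally, $\frac d{dt}E_p\ln f_t=E_p\psi_{T(f_t)}$ has the sign of $T(p)-T(f_t)$. The expected log-likelihood is therefore unimodal along the path, and is largest where $T(f_t)=T(p)$. □

### PROOF OF THEOREM 1

Item 2 plainly implies item 1. We show that items 2 and 3 are equivalent, and then derive item 2 from item 1 in each case of **C4**.

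**2 implies 3.** Put $Z(w)=\int fe^w$, and let $v\in V$ be nonzero with $Z(v)=1$. Choose $\chi=\psi^1_x$ with $x$ smaller than both $T_1(f)$ and $T_1(fe^v)$.

For $s\in[0,1]$, the function $t\mapsto Z(sv+t\chi)$ is convex and tends to infinity as $t\to\infty$. For $0<s<1$ its value at $0$ is below $1$. For $s=0$ and $s=1$ its value at $0$ is $1$, and its derivative there is positive. So for each $s$ there is exactly one point $t(s)$ where it equals $1$ with positive derivative. By the implicit function theorem $t(s)$ is smooth, and $t(0)=t(1)=0$.

The path $p_s=f\exp(sv+t(s)\chi)$ joins $f$ to $fe^v$. Its velocity lies in $V$ and has mean zero under $p_s$. By item 2 it also has mean zero under every fit of $p_s$, so Lemma 4 applies.

**3 implies 2.** Let $f$ be a fit of $p$. Choose $\chi=\psi^1_x$ with $x$ so small that $E_f\chi$ and $E_p\chi$ are both positive. Let $v\in V$ satisfy $E_fv=0$. The implicit function theorem gives densities $f\exp(sv+t(s)\chi)$ for small $|s|$, with $t(0)=t'(0)=0$. They lie in $\mathcal M$, so $E_pv=0$ by Claim 1. Hence $E_p=\lambda E_f$ on $V$, with $\lambda=E_p\chi/E_f\chi>0$.

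**1 implies 2, case (A).** We transport the first-order condition along two flows, as is done for orbits in control theory [11].

Let $f_0$ be a fit of $p$. For $\xi\in C[0,1]$ write $f=f_0e^\xi$ and $T_j=T_j(f)$. Write $\psi^j,\partial\psi^j,\partial^2\psi^j$ for $\psi^j_x$ and its $x$-derivatives at $x=T_j$. Put
$$c_j=-\int f\,\partial\psi^j>0,\qquad\Sigma_{ij}=\int f\psi^i\psi^j .$$
By (1), $\Sigma_{12}>0$. The matrix $\Sigma$ is nonsingular: if $\psi^1$ and $\psi^2$ were proportional, they would change sign at the same point $T_1=T_2$, contrary to (A).

By the implicit function theorem $T_j$ is smooth in $\xi$, with derivative $w\mapsto c_j^{-1}\int f\psi^jw$. So $X_i(\xi)=\psi^i$ is a bounded smooth vector field on $C[0,1]$. Its flow $\Phi^i_t$ exists for all time and preserves $\int f$. By item 1 and Lemma 4, it maps
$$S=\{\xi:f_0e^\xi\in\mathcal M\}$$
onto itself.

Call a pair $(\xi,\rho)$ *stationary* if $\xi\in S$ and the signed measure $\rho$ annihilates the tangent of every differentiable curve in $S$ through $\xi$. The pair $(0,p)$ is stationary, since $E_p\xi$ is largest on $S$ at $\xi=0$. If $(\xi,\rho)$ is stationary, then so is
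$$\big(\Phi^i_t(\xi),\ \rho\circ(\mathrm d\Phi^i_t(\xi))^{-1}\big).$$
Let $\nabla_i$ denote differentiation along this motion of pairs. Then $\nabla_i\rho=-\rho\circ\mathrm dX_i$. With $\lambda_j=-\langle\rho,\partial\psi^j\rangle/c_j$, we obtain
$$\nabla_if=f\psi^i,\qquad\nabla_iT_j=\Sigma_{ij}/c_j,\qquad\nabla_i\rho=\lambda_if\psi^i .$$

Every stationary pair satisfies $\langle\rho,\psi^j\rangle=0$, because the orbits of $X_j$ lie in $S$. Applying $\nabla_i$ to this identity gives $(\lambda_i-\lambda_j)\Sigma_{ij}=0$. Hence $\lambda_1=\lambda_2=:\lambda$ at every stationary pair.

Put $\nu=\rho-\lambda f$. Then $\langle\nu,\partial\psi^j\rangle=0$ and $\nabla_i\nu=-(\nabla_i\lambda)f$. Differentiating the first of these identities gives
$$c_j\nabla_i\lambda+\langle\nu,\partial^2\psi^j\rangle\,\Sigma_{ij}/c_j=0\qquad(i,j=1,2).$$
So the vector $(\nabla_1\lambda,\nabla_2\lambda)$ is a multiple of each column of $\Sigma$. Since $\Sigma$ is nonsingular, this vector is zero. Therefore $\nu$ is constant along both motions.

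Now start from $(0,p)$ and follow motion $j$. The fixed measure $\nu=p-\lambda f_0$ annihilates $\psi^j_x$ at $x=T_j$ throughout. By (2), this $x$ runs through all of $(0,1)$. Thus $E_p=\lambda E_{f_0}$ on $V$. Testing with $\psi^1_x$ for small $x$ shows that $\lambda>0$.

**1 implies 2, case (B).** Fix $f\in\mathcal M$ and $x\in(0,1)$, and let $p_{t,\theta}\propto f\exp(t\psi^2_x+\theta y)$. As $\theta$ varies, the velocity is $y$ minus the current mean. So by Lemma 4, whether $p_{t,\theta}$ belongs to $\mathcal M$ does not depend on $\theta$.

By (1), the expectation of $\psi^2_x$ under $p_{t,\theta}$ has positive derivative in $\theta$. It is positive for large $\theta$ and negative for large $-\theta$. It therefore has a unique zero $\theta(t)$, which is smooth in $t$.

Along the path $p_{t,\theta(t)}$ we have $T_2=x$, and the velocity is $\psi^2_x+\theta'(t)(y-T_1)$. This has mean zero under any fit with the correct $T_1$ and $T_2$. By Lemma 4, all $p_{t,\theta}$ lie in $\mathcal M$.

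If $f$ is a fit of $p$, Claim 1 now gives $E_pY=E_fY$ and $E_p\psi^2_x=E_f\psi^2_x$. This is item 2 with $\lambda=1$.

**1 implies 2, case (C).** Let $q_u$ denote the $u$-quantile. Let $U$ be the set of levels $u$ such that $q_u(f)=q_u(p)$ for every $p\in\mathcal P$ and every fit $f$ of $p$. For the two given levels $\tau_j$, the $b_{\tau_j}$-flows preserve $\mathcal M$ by Lemma 4. Claim 1 then shows that $\tau_1,\tau_2\in U$.

Let $u<u'$ lie in $U$, and put $w=u^2/u'$. We show that $w\in U$. Define
$$b_{u,u'}(z)=b_u(z)/u-b_{u'}(z)/u'=\min(z/u,1)-\min(z/u',1).$$
By Lemma 4, its flow $g_t$ preserves $\mathcal M$, and so does the flow of $b_{u'}$. On $[0,u']$ we have $b_{u'}(z)=(1-u')z$. So some map $h$ in the latter flow satisfies $h(z)=cz$ on $[0,u]$, where $c=u'/u$.

The conjugate $h^{-1}\circ g_t\circ h$ also preserves $\mathcal M$. It is the identity on $[u,1]$, and equals $g_t(cz)/c$ on $[0,u]$. It is therefore the flow of $b_{w,u}/c$. Writing $F_p$ for the distribution function of $p$, Claim 1 gives
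$$F_p(q_w(f))/w=F_p(q_u(f))/u=1$$
for every fit $f$ of $p$. Hence $w\in U$. Reflecting the interval shows that $1-(1-u')^2/(1-u)\in U$ as well.

Iterating the second rule produces levels $u_n\uparrow1$ in $U$. Iterating the first rule from the pair $u_n<u_{n+1}$ produces all the levels $u_{n+1}(u_n/u_{n+1})^i$, $i\ge0$. These tend to $0$, and their gaps are at most $u_{n+1}-u_n$. So $U$ is dense in $(0,1)$. Every fit of $p$ therefore equals $p$, and item 2 follows. □

### PROOF OF THEOREM 2

**Item 1.** Let $f\in\mathcal M$, and let $W\subseteq V$ be any finite-dimensional subspace on which $E_f$ is not identically zero. Near $0$, the set $\{v\in W:\int fe^v=1\}$ is a smooth hypersurface of $W$. By Theorem 1, the locally bi-Lipschitz map $v\mapsto fe^v$ sends it into $\mathcal M$. This proves the lower bound.

If $\dim V<\infty$, take $\mathcal M=\{e^v:v\in V,\ \int e^v=1\}$. This class has dimension $\dim V-1$ and satisfies item 3 of Theorem 1. It remains to check **C3**.

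The closed convex set $\{v\in V:\int e^v\le1,\ E_pv\ge0\}$ contains $0$. It contains no ray $\{tv:t\ge0\}$ with $v\ne0$, since such a ray would force $v\le0$ and hence $E_pv<0$. So the set is compact. The nonzero linear functional $E_p$ attains its maximum on it at a point where $\int e^v=1$. That point gives a fit.

**Item 2.** The translates of an exponential polynomial span a finite-dimensional space. Conversely, a finite-dimensional $V$ contains $\partial_x\psi^j_x=-\partial_y\psi^j_x$, so it is invariant under $\partial_y$. By the Cayley–Hamilton theorem, each $\psi^j$ then solves a homogeneous linear differential equation with constant coefficients.

**Item 3.** Two quantile errors were treated in case (C). For a power error,
$$\psi_x(y)=\alpha\,(y-x)^{d-1}\mathbf 1\{y>x\}+(-1)^d(1-\tau)(y-x)^{d-1},\qquad\alpha=\tau-(-1)^d(1-\tau). \tag{3}$$
Here $\alpha\ne0$ unless the error is polynomial. By case (B), every fit satisfies $\int(p-f)\psi_x=0$ for all $x$. Differentiating $d$ times in $x$ gives $p=f$ almost everywhere. □

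### PROOF OF THEOREM 3

From now on $\psi$ and $T$ belong to $\mathrm{ER}_{\tau,d}$, so that $|\psi|\le1$. We write $\mu_f=E_fY$ and $\varepsilon=\sqrt\eta$. The letters $c$ and $C$ denote positive constants.

**Claim 2** *The following hold uniformly over $f\in\mathcal B_K$.*

1. *For $x<x'$ we have $E_f(\psi_x-\psi_{x'})=\Theta(x'-x)$. Hence the excess expected error of a prediction $a$ under $f$ is $\Theta((a-T(f))^2)$.*
2. *$T(f)$ stays in a compact subinterval of $(0,1)$. For $x$ in any fixed such subinterval, $\mathrm{Cov}_f(\psi_x,Y)\ge c$.*

**Proof** Since $\psi_x-\psi_{x'}\ge0$, item 1 reduces to the uniform density. There the derivative of $\int\psi_x$ is $-\tau(1-x)^{d-1}-(1-\tau)x^{d-1}$, which is bounded and bounded away from zero.

The first part of item 2 follows from item 1, together with $E_f\psi_0\ge c$ and $E_f\psi_1\le-c$. The second part follows from (1) and $f\ge1/K$. □

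**Item 1.** The values $T(p)$, $p\in\mathcal B_2$, fill a nondegenerate interval. By Claim 2, one model can serve only a part of it of length $O(\varepsilon)$. This gives the lower bound.

For the upper bound, choose members of the path in Fact 1 whose values of $T$ form a grid of mesh $c\varepsilon$ covering that interval. They lie in a fixed $\mathcal B_{K_0}$. By unimodality, every fit is a grid neighbor of $T(p)$.

Item 1 also gives $\ln N(\eta)\ge c\ln(1/\eta)$. The next two lemmas supply the rest of item 2.

**Lemma 5 (Lower Bound)** *Let $\mathrm{ER}_{\tau,d}$ be non-polynomial. If a finite class $\mathcal M\subset\mathcal B_K$ is $\eta$-optimal for it and for the squared error, and $\eta$ is small, then $\ln|\mathcal M|\ge c\,\varepsilon^{-1/d}$.*

**Proof** We define a cost of matching a pattern $\sigma$ by a member of $\mathcal M$. Optimality will force this cost to be nearly constant over exponentially many patterns. Convexity will then show that these patterns need different members.

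By Claim 2, every fit $f$ of every $p\in\mathcal B_2$ satisfies
$$E_p(Y-\mu_f)=O(\varepsilon),\qquad E_p\psi_{T(f)}=O(\varepsilon). \tag{4}$$

Let $\kappa$ be a small constant, to be fixed in Step 2. Until then, implied constants do not depend on it. Assume $\varepsilon\le\kappa^3$. Let $J$ be the closed interval of radius $\kappa^2$ around $T(1)$, where $1$ denotes the uniform density. A *pattern* is a measurable function $\sigma$ with $|\sigma|\le\kappa^2$.

For $f\in\mathcal M$, $|\theta|\le\kappa$ and $x\in J$, let $g$ be the density proportional to $fe^{-\sigma-\theta y}$. Define
$$Q(f,\theta;\sigma,x)=-\int\ln g+\frac\kappa2(E_f\psi_x)^2,\qquad\Psi_x(\sigma)=\min_{f,\theta}Q(f,\theta;\sigma,x).$$
Let $(f,\theta)$ be any minimizer. Write $z=E_f\psi_x$, $r=1-g$, $\omega=g/f$ and $a=T(f)$.

*Step 1: $f$ is a fit of a nearly uniform density.* For small $\kappa$ we have $|\omega-1|\le3\kappa$. So the function
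$$m=1+4\kappa-\omega-\kappa z\psi_x$$
takes values in $[0,8\kappa]$.

Let $f'\in\mathcal M$, and put $\ell=\ln(f'/f)$ and $z'=E_{f'}\psi_x$. Pinsker's inequality gives $\frac12(z'-z)^2\le-\int f\ell$. Using minimality, then $\ln t\le t-1$, and finally $f'-f\ge f\ell$, we get
$$\begin{aligned}0&\le\ln\int f'\omega-\int\ell+\kappa z(z'-z)+\tfrac\kappa2(z'-z)^2\\&\le-\int(f'-f)m-\int(1+\kappa f)\ell\\&\le-\int\big(1+(\kappa+m)f\big)\ell .\end{aligned}$$
Thus $f$ is a fit of the density proportional to
$$1+(\kappa+m)f=r+(1+5\kappa)f-\kappa z\psi_xf .$$
This density lies in $\mathcal B_{1+9\kappa K}$, and hence in $\mathcal B_2$ for small $\kappa$. Substituting it into (4), and using $\int r=0$, gives
$$\int r\,y=\kappa z\,\mathrm{Cov}_f(\psi_x,Y)+O(\varepsilon), \tag{5}$$
$$\int r\,\psi_a=\kappa z\,\mathrm{Cov}_f(\psi_x,\psi_a)+O(\varepsilon). \tag{6}$$

*Step 2: $|\theta|<\kappa$.* We have $g=f\,(1-\theta(y-\mu_f)+O(\kappa^2))$ and $\int\psi_x=O(\kappa^2)$. So (6) becomes
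$$\theta\,\mathrm{Cov}_f(\psi_a,Y)=\int(\psi_x-\psi_a)+\kappa z\,\mathrm{Cov}_f(\psi_x,\psi_a)+O(\kappa^2).$$
The function $\psi_x-\psi_a$ has constant sign, and its expectation under $f$ is $z$. Hence $\int|\psi_x-\psi_a|\le K|z|$. The first two terms on the right therefore have the sign of $z$ and are $O(|z|)$.

Suppose $|\theta|=\kappa$. If $\kappa$ is small enough, Claim 2 shows that $z$ has the sign of $\theta$ and that $|z|\ge c\kappa$. By (5), $\partial Q/\partial\theta=\int r\,y$ then also has the sign of $\theta$. Moving $\theta$ toward $0$ would decrease $Q$, a contradiction.

Fix such a $\kappa\le1/4$, and let constants depend on it from now on. Since $\theta$ is interior, $\int r\,y=0$. Equation (5) then gives $z=O(\varepsilon)$. Combining this with (6) and the bound $\int|\psi_x-\psi_a|\le K|z|$, we obtain, at every minimizer,
$$z=O(\varepsilon),\qquad\int r\,\psi_x=O(\varepsilon). \tag{7}$$

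*Step 3: the cost is nearly flat.* Let $|x'-x|\le\varepsilon$. Using the minimizer for $x$ as a competitor for $x'$ gives $\Psi_{x'}(\sigma)\le\Psi_x(\sigma)+O(\varepsilon^2)$, by (7) and Claim 2. The same holds with $x$ and $x'$ exchanged. Chaining $O(1/\varepsilon)$ such moves shows that
$$\Psi_x(\sigma)=\Psi(\sigma)+O(\varepsilon)\quad\text{for all }x\in J,\qquad\text{where }\Psi=\Psi_{T(1)} .$$

An *elementary step* replaces a pattern $\sigma$ by a pattern $\sigma+t\psi_x$, with $x\in J$ and $|t|\le1$. Along this segment $\Psi_x$ is a minimum of uniformly Lipschitz, differentiable functions. Wherever it is differentiable, its derivative equals that of a minimizing function, which is $\int r\,\psi_x=O(\varepsilon)$. Hence each elementary step changes $\Psi$ by $O(\varepsilon)$.

*Step 4: many patterns are within reach.* Split $J$ into $k$ equal cells $[x_j,x_j+dw]$, where $w=|J|/(dk)$. Define
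$$\varphi_j=w^{1-d}\sum_{i=0}^d(-1)^i\binom di\psi_{x_j+iw}.$$
A $d$-th difference annihilates polynomials of degree less than $d$. So by (3), $\varphi_j(y)=\varphi((y-x_j)/w)$ for a fixed bounded function $\varphi$ supported on $[0,d]$. It is nonzero, since $\varphi(t)=\alpha t^{d-1}$ on $(0,1)$.

Put $h=\kappa^2/(2\|\varphi\|_\infty)$. For $e\in[0,1]^k$, let $\sigma_e=h\sum_je_j\varphi_j$, so that $|\sigma_e|\le\kappa^2/2$.

Build each term $he_j\varphi_j$ in $R=\lceil Cw^{1-d}\rceil$ equal installments, each made of $d+1$ additions of multiples of slopes. Within one installment, the absolute values of the coefficients sum to at most $2^dhw^{1-d}/R$. For large $C$ this is at most $\kappa^2/2$, so every intermediate function is a pattern. Thus $\sigma_e$ is reached from $0$ in $O(k^d)$ elementary steps, and
$$\Psi(\sigma_e)=\Psi(0)+O(\varepsilon k^d). \tag{8}$$

*Step 5: counting.* By the Gilbert–Varshamov bound, there are at least $\exp(k/8)$ binary words of length $k$ at pairwise Hamming distance at least $k/4$. For any two of them, $e$ and $e'$, the function $\zeta=\sigma_e-\sigma_{e'}$ satisfies $\int\zeta^2\ge c$, with $c$ independent of $k$.

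Since $\zeta$ is supported on $J$, its projection on the affine functions has squared norm
$$\Big(\int\zeta\Big)^2+12\Big(\int\zeta\,(y-\tfrac12)\Big)^2\le4|J|\int\zeta^2\le\tfrac12\int\zeta^2 .$$
So $\zeta$ is at $L^2$-distance at least $c$ from every affine function.

Suppose $\Psi(\sigma_e)$ and $\Psi(\sigma_{e'})$ are attained at $(f,\theta)$ and $(f,\theta')$, with the same $f$. Along the segment joining $(\theta,\sigma_e)$ to $(\theta',\sigma_{e'})$, the second derivative of $Q$ is $\mathrm{Var}_g(\zeta+(\theta-\theta')y)$. This is at least $c$, because $g\ge1/(2K)$. Therefore
$$\Psi(\sigma_{(e+e')/2})\le\tfrac12\Psi(\sigma_e)+\tfrac12\Psi(\sigma_{e'})-c .$$
This contradicts (8) when $k=\lfloor c'\varepsilon^{-1/d}\rfloor$ with $c'$ small. For this $k$ the words have distinct minimizers, and so $|\mathcal M|\ge\exp(k/8)$. □

**Lemma 6 (Upper Bound)** *For a suitable $K_0$, there is a class $\mathcal M\subset\mathcal B_{K_0}$ that is $\eta$-optimal for both error functions and has $\ln|\mathcal M|=O(\varepsilon^{-1/d})$. In the polynomial case one can achieve $\ln|\mathcal M|=O(\ln(1/\varepsilon))$.*

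**Proof** We use Alpert's piecewise polynomial basis [1]. As in classical metric entropy bounds, coarse coefficients are rounded more accurately than fine ones.

Let $W_j$ consist of the functions that are polynomials of degree less than $d$ on each dyadic interval of length $2^{-j}$. Let $\Pi_j$ be the orthogonal projection on $W_j$. The space $W_n$ has an orthogonal basis consisting of the constant $1$ and the following functions $\phi$:

- The $d-1$ nonconstant orthonormal polynomials in $W_0$. These have *level* $0$ and support $I=[0,1]$.
- For each dyadic interval $I$ of length $2^{-j}$, $0\le j<n$, the copies on $I$ of a fixed orthonormal basis of $W_1\ominus W_0$, with heights unchanged. These have level $j$.

In all cases $|\phi|\le C$ and $\int\phi^2=|I|$.

Let $\delta$ be a small constant, and put $\delta_j=\delta\,2^{(d+1)(j-n)}$. Consider all densities $f\propto\exp\sum c_\phi\phi$ in which the coefficients of level $j$ lie in $\delta_j\mathbf Z$. Every $p\in\mathcal B_2$ has a fit in this class. Indeed, $D(p\|f)$ is convex in the coefficients and tends to infinity along every ray, so its sublevel sets are bounded.

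Let $f$ be a fit. Changing one coefficient by $\pm\delta_j$ cannot improve it, so
$$\pm\delta_jE_p\phi\le\ln E_fe^{\pm\delta_j\phi}\le\pm\delta_jE_f\phi+C\delta_j^2\int_If .$$
We claim that, at every level $j$,
$$\Big|\int(p-f)\phi\Big|\le3C\delta_j|I| . \tag{9}$$
At level $0$ this is immediate. Suppose it holds at all levels below $j$. Then $\|\Pi_j(p-f)\|_\infty=O(\delta)$, which is at most $1/4$ for small $\delta$. Hence $\int_If\le3|I|$ for the intervals of level $j$, and (9) follows at that level. The same bound gives $\|\Pi_n(p-f)\|_\infty\le1/4$.

*Size.* On each dyadic interval of length $2^{-n}$, rescaled to $[0,1]$, we have $f=e^\pi$ for a polynomial $\pi$ of degree less than $d$. There $f$ has the same moments of order less than $d$ as $\tilde p=p-\Pi_n(p-f)$, which takes values in $[1/4,3]$. So $\pi$ minimizes the convex functional $\int(e^\pi-\tilde p\,\pi)$ among such polynomials. Comparison with the zero polynomial shows that the minimum is at most $1$.

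Since $e^t-\tilde p\,t\ge|t|/4-C$, this bounds $\int|\pi|$, and hence $\|\pi\|_\infty$. All fits therefore lie in a fixed $\mathcal B_{K_0}$.

Keep only the members that lie in $\mathcal B_{K_0}$. This leaves the fits unchanged and makes all coefficients $O(1)$. The logarithm of the number of members is then
$$O\Big(\sum_{j<n}2^j\ln(C/\delta_j)\Big)=O(2^n).$$

*Accuracy.* The slope $\psi_x$ is a polynomial of degree less than $d$ on every interval that avoids $x$. On a dyadic interval of length $2^{-j}$ containing $x$, it is at most $2^{-j(d-1)}$ in absolute value. So at level $j$ only $O(1)$ of the integrals $\int\phi\,\psi_x$ are nonzero, and each is $O(2^{-jd})$. Likewise $\int|\psi_x-\Pi_n\psi_x|=O(2^{-nd})$. By (9), uniformly in $x$,
$$\Big|\int(p-f)\psi_x\Big|=O\Big(\sum_{j<n}\delta_j2^{-jd}+2^{-nd}\Big)=O(2^{-nd}).$$

The same bound holds for $|\mu_p-\mu_f|$. For $d\ge2$ this is because $y\in W_0$. For $d=1$ it follows by integrating over $x$. By Claim 2 both excess errors are $O(4^{-nd})$, so it suffices to take $2^n=\Theta(\varepsilon^{-1/d})$.

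In the polynomial case, $y$ and all the $\psi_x$ lie in $W_0$. The same argument, with $W_0$ alone and coefficient spacing $c\varepsilon$, gives an $\eta$-optimal class with $O(\varepsilon^{-(d-1)})$ members. This proves the lemma, and with it Theorem 3. □
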